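# Improving on the natural lasso rate for the error variance: bounded designs and errors of known non-Gaussian shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural lasso of Yu and Bien estimates the error variance $\sigma^2$ of a linear model with relative error of order $r=R(n^{-1}\log p)^{1/2}$, where $R\ge1$ bounds $\|\beta^*\|_1/\sigma$. We study how far this rate can be improved when the design has entries in $[-1,1]$ and the errors are independent with a common law known up to scale. For every non-Gaussian law with finite variance, and $r$ below a constant, we attain the rate $n^{-1/2}+r^2\log(1/r)$. When $n^3\le p\le\exp(n^{1/4})$, this is optimal up to the logarithm for Laplace, logistic and Gumbel errors, whereas for Gaussian errors $r$ cannot be improved. If the characteristic function of the errors has a simple real zero, the rate $n^{-1/2}$ is attained in polynomial time for all $r$ below a constant. Finally, for Laplace errors, $p=n^3$ and $R=n^\gamma$ with $0<\gamma<1/2$, the bipartite planted clique conjecture implies that no polynomial-time estimator improves on $r$ by a factor $\log^6 n$.

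## 1 Introduction

Consider the linear model
$$
y=X\beta^*+\sigma\xi,\qquad \xi_1,\dots,\xi_n\ \text{independent with law } F, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ is fixed and $F$ is a known distribution with mean zero and variance one. Taking $F$ to be Gaussian gives the usual model. Laplace and Student errors are common in robust regression, and logistic and Gumbel errors in models for log lifetimes.

Yu and Bien (2019) estimate $\sigma^2$ by the optimal value of a penalized least-squares problem. Their natural lasso uses the $\ell_1$ penalty, and their organic lasso is
$$
\check\sigma^2_\lambda=\min_{\beta}\left(\frac1n\|y-X\beta\|_2^2+2\lambda\|\beta\|_1^2\right). \tag{2}
$$
For Gaussian errors and $\|\beta^*\|_1\le R\sigma$, they obtain for the natural lasso a relative error of order
$$
r=R\left(\frac{\log p}{n}\right)^{1/2},
$$
with no condition on the correlations among the columns of $X$. They note that the rate extends to non-Gaussian errors, and they leave open whether it is the best possible.

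We show that the answer depends on $F$. Throughout, $p\ge3$ and $R\ge1$, so that $r\ge n^{-1/2}$. The parameter set is
$$
\Theta=\left\{(X,\beta^*,\sigma):\ \max_{i,j}|X_{ij}|\le1,\ \sigma>0,\ \|\beta^*\|_1\le R\sigma\right\}.
$$
Bounded entries are a stronger requirement than the column scaling $\|X_j\|_2^2=n$ of Yu and Bien, and Remark 10 shows that their scaling would not suffice for our main upper bound. Our lower bounds over $\Theta$ use sign matrices, which satisfy both conditions.

Let $\mathcal E_F$ be the infimum of those $\Delta$ for which some estimator satisfies
$$
\operatorname{pr}\left(\left|\hat\sigma^2/\sigma^2-1\right|\le\Delta\right)\ge3/4\quad\text{throughout }\Theta. \tag{3}
$$
The table gives our bounds on $\mathcal E_F$, up to constants depending on $F$, for $r$ below such a constant. The lower bounds assume $n^3\le p\le\exp(n^{1/4})$.

| Error law | Lower bound | Upper bound |
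|---|---|---|
| Gaussian | $r$ | $r$ |
| Any non-Gaussian law | | $n^{-1/2}+r^2\log(1/r)$ |
| Laplace, logistic, Gumbel, Student $t_\nu$ with $\nu>4$ | $n^{-1/2}+r^2$ | $n^{-1/2}+r^2\log(1/r)$ |
| Characteristic function with a simple real zero | | $n^{-1/2}$ |

Thus, as $r\to0$ in this range of $p$, the Gaussian law is the only one for which the natural lasso rate is optimal. For example, let $p=n^3$ and $R=n^{1/5}$. The optimal rate is $n^{-3/10}(\log n)^{1/2}$ for Gaussian errors, while $n^{-1/2}$ is attainable for every other law.

The closest earlier work is on higher-order orthogonal moments. Mackey et al. (2018) and Jin et al. (2025) show, in the partially linear model, that non-Gaussian noise allows estimating equations that are insensitive to nuisance errors to high order. Jin et al. (2025) also estimate the $k$th cumulant of the noise with error $n^{-1/2}+\epsilon^k$, provided that they are given a regression estimate with $L^k$ error $\epsilon$. We use the same principle. The difficulty in our setting is to supply the regression estimate, since the slow rate for the lasso controls only squared error. Our main tool is a forecaster that controls the number of errors of every size, for every bounded design.

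Model (1) with a known error density is also studied by van de Geer et al. (2025), who obtain an efficient estimator of the scale under a sparsity condition. Knowledge of the error law is used to estimate its scale in deconvolution (Butucea and Matias, 2005) and in sparse sequence models (Comminges et al., 2021; Kotekal and Gao, 2024). None of these results covers arbitrary correlated designs with only an $\ell_1$ bound.

Our last contribution concerns computation. The forecaster just mentioned does not run in polynomial time. For Laplace errors we show that, under the bipartite planted clique conjecture, this cannot be remedied: when $p=n^3$ and $R=n^\gamma$ with $0<\gamma<1/2$, the rate $r$ is optimal among polynomial-time estimators up to logarithms.

## 2 Scores that ignore small shifts

A residual has the form $u+v\xi$, where $u$ is a prediction error and $v$ is the scale of interest. For a score function $\psi$, write
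$$
\Gamma(u,v)=\operatorname E\psi(u+v\xi_1).
$$
We would like $\Gamma$ to respond to $v$ and not to $u$. For Gaussian errors the heat equation $\partial_v\Gamma=v\,\partial_u^2\Gamma$ prevents this: any score that responds to the scale has a bias of order $u^2$. The following lemma shows that no other law has this obstruction. Let $\varphi$ denote the characteristic function of $F$.

**Lemma 1.** *If $F$ is not Gaussian, there is a finite sum $\psi(x)=\operatorname{Re}\sum_l a_le^{\mathrm i\omega_lx}$, with real frequencies $\omega_l$, such that*
$$
\partial_v\Gamma(0,1)=1,\qquad |\Gamma(u,1)|\le C\min(|u|,1)^5\quad(u\in\mathbb R),
$$
*where $C$ depends only on $F$. If $\varphi$ has a simple real zero, $\psi$ can be chosen so that in addition $\Gamma(u,1)=0$ for all $u$.*

All proofs not given in the text are in the Appendices.

## 3 The refined estimator of error variance

### 3.1 Method formulation

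We start from the organic lasso. The next lemma is a variant of the deterministic bound of Yu and Bien (2019).

**Lemma 2.** *Let $U=n^{-1}\|X^T\xi\|_\infty$. Throughout $\Theta$, we have $\operatorname EU\le4(n^{-1}\log p)^{1/2}$ and, for every $\lambda>0$,*
$$
\left|\frac{\check\sigma_\lambda^2}{\sigma^2}-\frac{\|\xi\|_2^2}{n}\right|\le2\lambda R^2+2RU+\frac{U^2}{2\lambda}.
$$

Taking $\lambda=r/R^2$ shows that the rate $r$ is attained in polynomial time whenever $F$ has a finite fourth moment.

Let $m=\lfloor n/2\rfloor$, and let $K$ and $\epsilon$ be constants specified in Appendix E. The refined estimator is computed in three steps.

1. Compute (2) from the last $m$ observations, with $\lambda=Km^{-1}\log p$, and call the result $\check\sigma^2$. If it is zero, return zero. Otherwise put $z_i=y_i/\check\sigma$ for $i\le m$.
2. For each $i\le m$, form a forecast $\hat\mu_i$ of $z_i$ from $X$ and $z_1,\dots,z_{i-1}$.
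3. Let $\mathcal G=(1+m^{-1/2}\mathbb Z)\cap[1-\epsilon,1+\epsilon]$. Return $\tilde\sigma^2=\hat s^2\check\sigma^2$, where
$$
\hat s\in\operatorname*{arg\,min}_{s\in\mathcal G}|\Psi(s)|,\qquad \Psi(s)=\frac1m\sum_{i=1}^m\psi\left(\frac{z_i-\hat\mu_i}{s}\right).
$$

Forecasting in sequence makes $\hat\mu_i$ independent of $\xi_i$, without requiring the rows of $X$ to resemble one another.

### 3.2 Algorithm

Algorithm 1 keeps weights on a finite list of candidate mean vectors. Two candidates that disagree substantially at observation $i$ bet against each other on which side of their midpoint $z_i$ will fall. A candidate close to the truth makes only favourable bets, so its small approximation errors do not accumulate. Pairwise comparisons are classical in robust estimation (Birgé, 2006), and Wu et al. (2023) use them for online classification with noisy labels.

Write $[x]_a$ for $x$ clipped to $[-a,a]$.

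**Algorithm 1.** *Forecasting at tolerance $t\in(0,1]$.*

Require: candidates $f\in\mathbb R^m$ and positive weights $w_1(f)$ summing to one. For $i=1,\dots,m$:

1. Output a median $\hat\mu_i^{(t)}$ of the values $f_i$ under the weights $w_i$.
2. Observe $z_i$ and set
$$
b_i(f,g)=1\{|f_i-g_i|>4t\}\operatorname{sign}(f_i-g_i)\left[\frac t{10}\left(z_i-\frac{f_i+g_i}2\right)\right]_{1/2}.
$$
3. Set $w_{i+1}(f)=w_i(f)\{1+\sum_gw_i(g)b_i(f,g)\}$.

**Lemma 3.** *Suppose that $z_i=\mu_i+e_i$, where $\mu$ is fixed and the $e_i$ are independent with mean zero and variance at most $4$. For any candidate $f^*$, let $D$ be the number of indices with $|f_i^*-\mu_i|>t$. Then*
$$
\operatorname E\,\#\{i:|\hat\mu_i^{(t)}-\mu_i|>5t\}\le\frac{41}{t^2}\left\{\log\frac1{w_1(f^*)}+D\right\}.
$$

The candidates come from Maurey's sampling argument (see Zhang, 2002). For each $B\in\{1,\dots,n\}$, put
$$
u_B=\log\left(e+\frac n{B^2\log p}\right),\qquad k=\lceil2B^2u_B/t^2\rceil.
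$$
For each of the $(2p)^k$ sequences $V_1,\dots,V_k$ of signed columns of $X$, restricted to the first $m$ rows, include the candidate $(B/k)\sum_lV_l$. Give it a weight proportional to $2^{-B}(2p)^{-k}$.

We run Algorithm 1 at the tolerances $t_l=2^{-l}$, for $0\le l\le L=\lceil\log_2n\rceil$. The outputs are merged in the manner of Lepski (1990):
$$
\nu_i^{0}=\hat\mu_i^{(t_0)},\qquad \nu_i^{l}=\nu_i^{l-1}+\left[\hat\mu_i^{(t_l)}-\nu_i^{l-1}\right]_{15t_l},\qquad \hat\mu_i=\nu_i^L. \tag{4}
$$

**Proposition 4.** *In the setting of Lemma 3, suppose that $\mu_i=(X\beta)_i$, with $\max|X_{ij}|\le1$, $\|\beta\|_1\le2R$ and $r\le1/2$. Then, for an absolute constant $C$, the forecasts (4) satisfy*
$$
\operatorname E\,\frac1m\sum_{i=1}^m\min(|\hat\mu_i-\mu_i|,1)^5\le Cr^2\log(1/r).
$$

At tolerance $t$, the expected fraction of inaccurate forecasts is at most of order $t^{-4}r^2\log(1/r)$. The fifth power in Lemma 1 is chosen so that these contributions are summable over $t$.

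### 3.3 Theoretical results

Combining Lemma 1 with Proposition 4 gives our main upper bound.

**Theorem 5.** *Let $F$ be any non-Gaussian law with mean zero and variance one, and let $\alpha\in(0,1)$. There are positive constants $K,\epsilon,c,C$, depending only on $F$ and $\alpha$, such that if $r\le c$, the refined estimator with forecasts (4) satisfies*
$$
\left|\frac{\tilde\sigma^2}{\sigma^2}-1\right|\le C\left\{n^{-1/2}+r^2\log(1/r)\right\}
$$
*with probability at least $1-\alpha$, throughout $\Theta$.*

The estimator uses neither $R$ nor $\sigma$, and $F$ need not have a density or any moment beyond the second. The error is of order $n^{-1/2}$ whenever $R\le n^{1/4}(\log p\,\log n)^{-1/2}$.

If $\varphi$ has a simple real zero, the score has no bias at the true scale, and a crude forecast is enough. Examples are the uniform law and an equal mixture of two distinct Gaussians with a common variance.

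**Theorem 6.** *Suppose that $\varphi$ has a simple real zero, and let $\alpha\in(0,1)$. There are constants $c,C>0$ and a polynomial-time estimator, depending only on $F$ and $\alpha$, such that if $r\le c$, then $|\tilde\sigma^2/\sigma^2-1|\le Cn^{-1/2}$ with probability at least $1-\alpha$, throughout $\Theta$.*

## 4 Lower bounds

### 4.1 Arbitrary estimators

In this subsection we assume that
$$
\operatorname E\xi_1^4<\infty,\qquad n^3\le p\le\exp(n^{1/4}). \tag{5}
$$
The law $F$ is self-decomposable if, for every $\sigma\in(0,1)$, there is a variable $Z$ independent of $\xi_1$ such that $\sigma\xi_1+Z$ has law $F$. For such laws, a random signal can exactly imitate an increase in the noise level.

**Theorem 7.** *Assume (5) and $r\le1$. There are $c>0$ and $n_0$, depending only on $F$, such that for $n\ge n_0$:*

1. *if $F$ is self-decomposable and $R^2\ge\log p$, then $\mathcal E_F\ge cr^2$;*
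2. *if $F$ is Gaussian, then $\mathcal E_F\ge cr$.*

Part 2 is included for comparison. It adapts to sign matrices the second-moment argument used for Gaussian designs by Ingster et al. (2010) and Verzelen and Gassiat (2018).

**Corollary 8.** *Let $F$ be the standardized Laplace, logistic or Gumbel law, or a standardized Student law with more than four degrees of freedom. Under (5), if $r$ is below a constant depending on $F$, then*
$$
c\,(n^{-1/2}+r^2)\le\mathcal E_F\le C\{n^{-1/2}+r^2\log(1/r)\}.
$$

*Proof.* These laws are self-decomposable (Halgreen, 1979; Steutel and van Harn, 2004, Ch. V). Their scale families are differentiable in quadratic mean, so the usual two-point argument at $\beta^*=0$ gives $\mathcal E_F\ge cn^{-1/2}$. If $R^2<\log p$, then $r^2\le n^{-1/2}$ by (5). Otherwise Theorem 7 applies. The upper bound is Theorem 5. ∎

The next result shows that Theorem 6 needs both a zero of $\varphi$ and a restriction on $r$.

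**Proposition 9.** *Assume (5) and let $n\to\infty$.*

1. *If $\varphi$ has no real zero and $r\ge r_0$ for some fixed $r_0>0$, then $\liminf\mathcal E_F>0$.*
2. *There is an absolute constant $r_1$ such that, for any $F$, if $r\ge r_1$ then $\liminf\mathcal E_F\ge3/5$.*

For uniform errors, therefore, the problem passes from root-$n$ estimation to inconsistency as $R$ changes by a constant factor.

**Remark 10.** Both structural assumptions of Theorem 5 matter. For Laplace errors, $X=n^{1/2}I_n$ and $R\le n^{1/2}$, no estimator attains a relative error below $Rn^{-1/2}/40$ in the sense of (3). Hence bounded entries cannot be replaced by $\|X_j\|_2^2=n$. Also, suppose that the error is known only to be a sum of independent Laplace and Gaussian variables, in unknown proportions. Then the lower bound $cr$ of Theorem 7 holds.

### 4.2 Polynomial-time estimators

In the bipartite planted clique problem, one observes an $N\times P$ matrix. Under the null, its entries are independent uniform signs. Under the alternative, a uniformly chosen $k\times s$ submatrix is then set to $+1$.

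We use the following form of Conjecture 2.3 of Brennan and Bresler (2020). If $N$ and $P$ are polynomially related, $k=o(N^{1/2})$ and $s=o(P^{1/2})$, then no randomized polynomial-time test has error probabilities summing to at most $2/3$ for all large sizes. We count arithmetic on real numbers and sampling from explicit univariate laws as single operations.

**Theorem 11.** *Assume this conjecture. Let $F$ be the Laplace law, $p=n^3$ and $R=n^\gamma$, where $0<\gamma<1/2$. No randomized polynomial-time estimator satisfies (3) with $\Delta=r/\log^6n$ for all large $n$.*

Up to logarithms, the best polynomial-time rate in this setting is thus $n^{\gamma-1/2}$, which the organic lasso attains by Lemma 2. The minimax rate is $\max(n^{-1/2},n^{2\gamma-1})$, again up to logarithms. Computational barriers for prediction in sparse regression are given by Zhang et al. (2014) and Buhai et al. (2024). The gap in Theorem 11 requires no sparsity, and by Theorem 7 it is absent for Gaussian errors.

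We have not removed the factor $\log(1/r)$ in Corollary 8, nor found the exact rate for every $F$. It also remains open whether Theorem 11 extends to the other laws in Corollary 8.

# Appendices

## A Proof of Lemma 1

Let $I$ be the largest open interval containing $0$ on which $\varphi\ne0$, and put $d(\omega)=\omega\varphi'(\omega)/\varphi(\omega)$ on $I$.

Suppose that $d$ is a polynomial on $I$. Since $d(0)=0$, we have $\varphi=e^Q$ on $I$ for a polynomial $Q$. By continuity $\varphi$ cannot vanish at a finite endpoint of $I$, so $I=\mathbb R$. The theorem of Marcinkiewicz (1939) states that a characteristic function of the form $e^Q$ has $\deg Q\le2$. Hence $F$ is Gaussian, a contradiction.

The functions $1,\omega,\dots,\omega^4,d$ are therefore linearly independent over $\mathbb C$ on $I$. Choose six points $\omega_l\in I$ at which their evaluation matrix is invertible, and solve
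$$
\sum_lc_l\omega_l^j=0\quad(0\le j\le4),\qquad\sum_lc_l\,d(\omega_l)=1.
$$
With $a_l=c_l/\varphi(\omega_l)$,
$$
\Gamma(u,1)=\operatorname{Re}\sum_lc_le^{\mathrm i\omega_lu},\qquad
\partial_v\Gamma(u,v)=\operatorname{Re}\sum_la_l\omega_le^{\mathrm i\omega_lu}\varphi'(\omega_lv). \tag{6}
$$
The first function is bounded and is $O(|u|^5)$ at zero. The second equals $1$ at $(0,1)$.

If $\varphi(\omega_0)=0\ne\varphi'(\omega_0)$, use the single frequency $\omega_0$ with coefficient $1/\{\omega_0\varphi'(\omega_0)\}$. ∎

## B Proof of Lemma 2

Symmetrization and the maximal inequality for Rademacher sums give
$$
\operatorname E\|X^T\xi\|_\infty\le2(2\log2p)^{1/2}\operatorname E\|\xi\|_2\le4(n\log p)^{1/2}.
$$
By scale equivariance, take $\sigma=1$. The objective in (2) at $\beta^*$ is at most $n^{-1}\|\xi\|_2^2+2\lambda R^2$. At any $\beta$ it is at least
$$
\frac{\|\xi\|_2^2}n-2U(\|\beta\|_1+R)+2\lambda\|\beta\|_1^2\ge\frac{\|\xi\|_2^2}n-2RU-\frac{U^2}{2\lambda}.
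$$
∎

## C Proof of Lemma 3

We have $b_i(f,g)=-b_i(g,f)$ and $|b_i|\le1/2$. Hence each $w_i$ is a probability vector, and $w_{i+1}(f^*)\ge w_i(f^*)/2$.

We use the inequality
$$
\log(1+[x]_{1/2})\ge x-x^2\qquad(x\in\mathbb R). \tag{7}
$$
It is standard for $|x|\le1/2$. For $x>1/2$ the right side is at most $1/4<\log(3/2)$, and for $x<-1/2$ it is at most $-3/4<-\log2$.

Call $i$ good if $|f_i^*-\mu_i|\le t$. Fix a good $i$ and a candidate $g$ with $|f^*_i-g_i|>4t$, and let $\zeta=\operatorname{sign}(f_i^*-g_i)$. Then
$$
\zeta\left(z_i-\frac{f_i^*+g_i}2\right)=\frac{|f_i^*-g_i|}2+\zeta(\mu_i-f_i^*)+\zeta e_i\ge t+\zeta e_i.
$$
Clipping is odd and nondecreasing, so (7) gives
$$
\operatorname E\log\{1+b_i(f^*,g)\}\ge\frac{t^2}{10}-\frac{t^2}{100}(t^2+4)\ge\frac{t^2}{20}.
$$
Let $W_i$ be the total $w_i$-weight of the candidates with $|f_i^*-g_i|>4t$. All other candidates have $b_i(f^*,g)=0$. The weights $w_i$ are independent of $e_i$, so by concavity of the logarithm,
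$$
\operatorname E\log\frac{w_{i+1}(f^*)}{w_i(f^*)}\ge\frac{t^2}{20}\operatorname EW_i
$$
for good $i$. Summing over all $i$ and using $w_{m+1}(f^*)\le1$,
$$
\frac{t^2}{20}\sum_{i\text{ good}}\operatorname EW_i\le\log\frac1{w_1(f^*)}+D\log2.
$$
If $i$ is good and $|\hat\mu_i^{(t)}-\mu_i|>5t$, the median is more than $4t$ from $f_i^*$, so $W_i\ge1/2$. Adding the $D$ remaining indices gives the result. ∎

## D Proof of Proposition 4

Fix $t$ and take $B=\lceil2R\rceil\le\min(3R,n)$. The vector $\mu/B$ is the mean of a random signed column. Draw $V_1,\dots,V_k$ independently from the distribution of this column, and let $f=(B/k)\sum_lV_l$. By Hoeffding's inequality,
$$
\operatorname{pr}(|f_i-\mu_i|>t)\le2\exp\{-kt^2/(2B^2)\}\le2e^{-u_B}.
$$
Some candidate $f^*$ therefore has $D\le2me^{-u_B}\le B^2\log p$. Since $u_B\le C\log(1/r)$,
$$
\log\{1/w_1(f^*)\}\le B\log2+k\log2p\le Ct^{-2}nr^2\log(1/r).
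$$
Say that level $l$ fails at $i$ if $|\hat\mu_i^{(t_l)}-\mu_i|>5t_l$. By Lemma 3, the expected number of failures of level $l$ is at most $Ct_l^{-4}nr^2\log(1/r)$.

Suppose that none of the levels $0,\dots,l$ fails at $i$. For $1\le j\le l$, the forecasts at levels $j-1$ and $j$ differ by at most $15t_j$, so $\nu_i^l=\hat\mu_i^{(t_l)}$. It follows that
$$
|\hat\mu_i-\mu_i|\le5t_l+15\sum_{j>l}t_j\le20t_l.
$$
Considering the first level that fails, if there is one, we obtain
$$
\min(|\hat\mu_i-\mu_i|,1)^5\le(20t_L)^5+\sum_{l=0}^L(40t_l)^5\,1\{\text{level }l\text{ fails at }i\}.
$$
Take expectations and average over $i$. The result follows from $\sum_lt_l\le2$, $m\ge n/3$ and $t_L\le1/n\le r^2$. ∎

## E Proof of Theorems 5 and 6

For Theorem 6, take the score of Lemma 1 with $\Gamma(\cdot,1)=0$. The formula for $\partial_v\Gamma$ in (6) holds for either score. It shows that there are $\epsilon\in(0,1/4]$ and $C_0$, depending only on $F$, such that
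$$
|\partial_v\Gamma(u,v)-1|\le\tfrac14+C_0\min(|u|,1)\qquad(|v-1|\le3\epsilon). \tag{8}
$$

### E.1 The pilot

Apply Lemma 2 to the last $m$ observations. By Markov's inequality, with probability at least $1-\alpha/8$ the bound there is at most
$$
C\{Kr^2+r/\alpha+1/(K\alpha^2)\}.
$$
Choose $K$ large and then $c$ small. Since $r\le c$ forces $n\ge c^{-2}$, the weak law of large numbers applies to the average of the $\xi_i^2$. Thus, with probability at least $1-\alpha/4$,
$$
\tau=\sigma/\check\sigma\in[1-\epsilon,1+\epsilon].
$$
Condition on the last $m$ observations, and suppose that this event occurs. Then $z_i=\mu_i+\tau\xi_i$, where $\mu=X\beta$ and $\|\beta\|_1\le2R$.

### E.2 The estimating equation

Put $h_i=\mu_i-\hat\mu_i$ and define
$$
A=\frac1m\sum_i\min(|h_i|,1),\qquad
b=\max_{s\in\mathcal G}\left|\frac1m\sum_i\Gamma(h_i/s,1)\right|,\qquad
\bar\Psi(s)=\frac1m\sum_i\Gamma(h_i/s,\tau/s).
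$$
For $s\in\mathcal G$ we have $|\tau/s-1|\le3\epsilon$. On the event $A\le1/(8C_0)$, integrating (8) in $v$ gives
$$
|\bar\Psi(s)-(\tau/s-1)|\le\tfrac12|\tau/s-1|+b.
$$
Since $4/5\le1/s\le4/3$, this implies
$$
\tfrac25|s-\tau|-b\le|\bar\Psi(s)|\le2|s-\tau|+b. \tag{9}
$$

For fixed $s$, the difference $\Psi(s)-\bar\Psi(s)$ is an average of martingale differences and has variance at most $\|\psi\|_\infty^2/m$. By Chebyshev's inequality and a union bound,
$$
|\Psi(s)-\bar\Psi(s)|\le Jm^{-1/2}+\tfrac15|s-\tau|\quad\text{for all }s\in\mathcal G, \tag{10}
$$
except with probability at most $2\|\psi\|_\infty^2\sum_{j\ge0}(J+j/5)^{-2}$. Choose $J$ so that this is at most $\alpha/4$.

Some $s_0\in\mathcal G$ lies within $m^{-1/2}$ of $\tau$. Combining $|\Psi(\hat s)|\le|\Psi(s_0)|$ with (9) and (10),
$$
|\hat s-\tau|\le10b+(10J+11)m^{-1/2}. \tag{11}
$$
Since $\tilde\sigma/\sigma=\hat s/\tau$, it remains to control $A$ and $b$.

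### E.3 Completion of Theorem 5

Let $M=m^{-1}\sum_i\min(|h_i|,1)^5$. Jensen's inequality gives $A\le M^{1/5}$, and Lemma 1 gives $b\le CM$. By Proposition 4, $M\le C\alpha^{-1}r^2\log(1/r)$ with probability at least $1-\alpha/2$. For small $c$ this implies $A\le1/(8C_0)$, and (11) proves the theorem. ∎

### E.4 Completion of Theorem 6

Here $b=0$. We use the exponentiated gradient forecaster of Kivinen and Warmuth (1997). Fix $\kappa\in(0,1]$, and put $B=\kappa(m/\log p)^{1/2}$ and $\eta=\kappa/B^2$. Let $x_i\in\mathbb R^{2p}$ be row $i$ of $(X,-X)$. Starting from uniform weights, define probability vectors $w_i$ by
$$
\hat\mu_i=Bw_i^Tx_i,\qquad g_i=(\hat\mu_i-z_i)Bx_i,\qquad w_{i+1,j}\propto w_{ij}e^{-\eta g_{ij}}.
$$
If $r\le\kappa/4$, then $2R\le B$, so $\mu_i=Bw^{*T}x_i$ for a probability vector $w^*$. Hoeffding's lemma bounds the logarithm of the $i$th normalizing constant by $-\eta w_i^Tg_i+\eta^2\|g_i\|_\infty^2/2$. Summing over $i$ gives
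$$
\sum_i(w_i-w^*)^Tg_i\le\frac{\log2p}\eta+\frac\eta2\sum_i\|g_i\|_\infty^2.
$$
The left side has expectation $S=\operatorname E\sum_ih_i^2$. Hence $S\le2\kappa m+\kappa(S+4m)/2$, so $S\le8\kappa m$ and $\operatorname EA\le(8\kappa)^{1/2}$.

Choose $\kappa$ so that $A\le1/(8C_0)$ with probability at least $1-\alpha/2$, and apply (11). The pilot is a convex quadratic program, and the other steps take $O(np+n^{3/2})$ operations. ∎

## F Proof of Theorem 7, Proposition 9 and Remark 10

### F.1 Signals with independent coordinates

We use the following consequence of Litvak et al. (2005, Theorem 4.2). There is an absolute constant $c_0>0$ such that, for large $n$ and $n^3\le p\le2^n$, some $n\times p$ sign matrix $X$ satisfies
$$
\{X\beta:\|\beta\|_1\le1\}\supset\{v:\|v\|_\infty\le c_0,\ \|v\|_2\le c_0(\log p)^{1/2}\}. \tag{12}
$$
Put $c_1=c_0^2/80$.

**Lemma 12.** *Assume (5), with $n$ large, and let $\sigma_0>\sigma_1\ge1/2$. Suppose that $Z_0+\sigma_0\xi_1$ and $Z_1+\sigma_1\xi_1$ have the same law, where each $Z_j$ is independent of $\xi_1$ and*
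$$
\operatorname EZ_j^2\le c_1r^2,\qquad n\operatorname{pr}(|Z_j|>c_0R/2)\le1/20.
$$
*Then $\mathcal E_F\ge(\sigma_0^2-\sigma_1^2)/(\sigma_0^2+\sigma_1^2)$.*

*Proof.* Use the design in (12), and let the mean vector consist of independent copies of $Z_j$. By Markov's inequality and (12), with probability at least $9/10$ this vector equals $X\beta$ for some $\|\beta\|_1\le R/2\le R\sigma_j$.

An estimator satisfying (3) therefore has $|\hat\sigma^2/\sigma_j^2-1|\le\Delta$ with probability at least $27/40$. The data have the same law for $j=0$ and $j=1$, so the two events intersect. This gives $\sigma_0^2(1-\Delta)\le\sigma_1^2(1+\Delta)$. ∎

### F.2 Self-decomposable errors

Take $\sigma_0=1$, $Z_0=0$ and $\sigma_1^2=1-\delta$, where $\delta=cr^2$. Let $Z_1$ be given by self-decomposability. Comparing moments gives $\operatorname EZ_1=0$, $\operatorname EZ_1^2=\delta$ and
$$
\operatorname EZ_1^4\le(1-\sigma_1^4)\operatorname E\xi_1^4\le2\delta\operatorname E\xi_1^4.
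$$
Consequently,
$$
n\operatorname{pr}(|Z_1|>c_0R/2)\le\frac{32c\operatorname E\xi_1^4}{c_0^4}\,\frac{\log p}{R^2}.
$$
For small $c$, Lemma 12 gives $\mathcal E_F\ge\delta/2$. This proves part 1 of Theorem 7. ∎

### F.3 Gaussian errors

Put $a^2=\log p/(12n)$, $k=\lfloor R/(2a)\rfloor$ and $\delta=ka^2$. Then $k\le n$ and $r/14\le\delta\le1/6$. Let $X$ have independent uniform sign entries. Take $\sigma=1$ and $\beta^*=a1_S$, where $S$ is a uniformly random set of size $k$.

Let $T_l$ be a sum of $l$ independent uniform signs, and let $g_l$ be the density of $aT_l+\xi_1$. Jensen's inequality gives $g_l\ge e^{-a^2l/2}g_0$.

Let $Q$ be the law of one observation under which the response has density $g_k$ and is independent of the row of $X$. Let $L_S$ be the likelihood ratio of one observation with respect to $Q$. If $|S\cap S'|=l$, then
$$
\operatorname E_Q(L_SL_{S'})=\operatorname E\int\frac{g_{k-l}(y-aT_l)^2}{g_k(y)}\,dy
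\le\operatorname E\int\frac{g_0(y-aT_l)^2}{g_l(y)}\,dy
\le e^{a^2l/2}\operatorname Ee^{a^2T_l^2}\le e^{3a^2l}.
$$
The first inequality holds because convolution does not increase the $\chi^2$ divergence. The last uses $\operatorname Ee^{a^2T_l^2}\le(1-2a^2l)^{-1/2}\le e^{2a^2l}$.

The overlap $l$ is hypergeometric, so its moment generating function is at most the binomial one (Hoeffding, 1963). The divergence of the mixture over $S$ from $Q^n$ therefore satisfies
$$
1+\chi^2\le\operatorname Ep^{l/4}\le\exp(k^2p^{-3/4})\le\exp(n^{-1/4}).
$$

It remains to replace $g_k$ by a Gaussian density. Let $H$ denote Hellinger distance. Using $g_1\ge e^{-a^2/2}g_0$ and $\int g_0(y-u)g_0(y-v)/g_0(y)\,dy=e^{uv}$,
$$
H^2\{g_1,N(0,1+a^2)\}\le e^{a^2/2}\left\{\cosh a^2-2e^{a^4/2}+(1-a^4)^{-1/2}\right\}\le Ca^8.
$$
Replacing the $k$ signs by Gaussians one at a time gives $H\{g_k,N(0,1+\delta)\}\le Cka^4$. For $n$ observations, the total variation distance is at most $Cn^{1/2}ka^4\le Cn^{-1/2}\log p=o(1)$.

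The mixture with $\sigma^2=1$ is thus within $o(1)$ in total variation of the model with $\beta^*=0$ and $\sigma^2=1+\delta$. Since (3) holds for each fixed $X$ and $S$, it follows that $\mathcal E_F\ge\delta/(2+\delta)$ for large $n$. ∎

### F.4 Proof of Proposition 9

For part 1, consider the function
$$
\left(\frac{\sin x}x\right)^4+\left(\frac{\cos x}{x+\pi/2}\right)^4.
$$
It has a compactly supported Fourier transform, and it is bounded above and below by positive multiples of $(1+|x|)^{-4}$. Rescale it to a density $q_0$ with second moment at most $c_1r_0^2/2$.

Let $\zeta$ be a smooth, even, compactly supported function equal to one on the support of $\hat q_0$. Let $u_\sigma$ be the real function with Fourier transform
$$
\zeta(\omega)\left\{\frac{\varphi(\omega)}{\varphi(\sigma\omega)}-1\right\}.
$$
Since $\varphi$ is $C^4$ and has no real zero, this transform tends to zero in $C^4$ as $\sigma\uparrow1$. Hence $\sup_x(1+|x|)^4|u_\sigma(x)|\to0$.

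The convolution of $(1+|x|)^{-4}$ with itself is at most $C(1+|x|)^{-4}$. We may therefore fix $\sigma_1\in(1/2,1)$ such that $|q_0*u_{\sigma_1}|\le q_0$. Then $q_1=q_0+q_0*u_{\sigma_1}$ is a density, $q_1\le2q_0$, and
$$
\hat q_1(\omega)\varphi(\sigma_1\omega)=\hat q_0(\omega)\varphi(\omega).
$$
Apply Lemma 12 with $\sigma_0=1$ and $Z_j\sim q_j$. Its tail condition holds for large $n$, because $R\ge r_0n^{3/8}$ and hence $nR^{-3}\to0$.

For part 2, take $(\sigma_0,Z_0)=(2,\xi')$ and $(\sigma_1,Z_1)=(1,2\xi')$, where $\xi'\sim F$. Lemma 12 applies for $r\ge2c_1^{-1/2}$ and large $n$, since $nR^{-4}\to0$. ∎

### F.5 Proof of Remark 10

For the Laplace law, $\varphi(\omega)=(1+\omega^2/2)^{-1}$. With $\sigma^2=1-\delta$,
$$
\varphi(\omega)/\varphi(\sigma\omega)=1-\delta+\delta\varphi(\omega). \tag{13}
$$
Thus $\sigma\xi_1+Z\sim F$, where $Z$ is zero with probability $1-\delta$ and otherwise has law $F$.

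For $X=n^{1/2}I_n$, a mean vector of independent copies of $Z$ has $\operatorname E\|\beta\|_1\le n^{1/2}\delta$. If $\delta=Rn^{-1/2}/20$, then $\|\beta\|_1\le R/2$ with probability at least $9/10$. The argument of Lemma 12 gives the first claim.

For the second claim, add independent Laplace variables to the responses in Section F.3. This cannot increase the total variation distance, and the two error variances become $2$ and $2+\delta$. ∎

## G Proof of Theorem 11

Let $\ell=\log n$. Let $n'\in[n,2n)$ be a power of two, and let $H$ consist of $n$ rows of a Hadamard matrix of order $n'$. Every $v\in\mathbb R^n$ equals $H\theta$ for $\theta=H^Tv/n'$, and $\|\theta\|_1\le\|v\|_2$. Set
$$
t=\left\lfloor\frac{R^2}{16\ell^4}\right\rfloor,\quad N=\lfloor n/t\rfloor,\quad k=\lfloor N^{1/2}/\ell\rfloor,\quad P=p-n',\quad s=\lceil n^{5/4}\rceil,
$$
$$
b=\frac1{\ell t^{1/2}},\qquad q=\frac{kt}{n\ell},\qquad\delta=\frac q{2\ell},\qquad\sigma^2=1-\delta.
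$$
The parameters $N,P,k,s$ lie in the range of the conjecture, and $\delta\asymp r\ell^{-11/2}$. We map an instance of bipartite planted clique to a regression dataset.

### G.1 Spreading the clique over more rows

This step uses a rejection kernel of the kind introduced by Ma and Wu (2015) and Brennan et al. (2018). Let $Q_b$ be the law of $t$ independent signs with mean $b$. Let $Q_+$ be $Q_b$ conditioned on the event $b\sum_ux_u\le0.4$.

By Hoeffding's inequality, this event has probability at least $1-e^{-\ell^2/20}$ for large $n$. On it, $dQ_b/dQ_0\le e^{0.4}<3/2$. Hence $Q_-=2Q_0-Q_+$ is a probability law. Both $Q_+$ and $Q_-$ are exchangeable, so they can be sampled in polynomial time by first sampling the number of positive signs.

Transform the input matrix as follows.

1. Replace each entry $\pm1$ by an independent column of $t$ signs drawn from $Q_\pm$.
2. Add rows of uniform signs until there are $n$ rows.
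3. Independently replace each row by fresh uniform signs with probability $1-1/\ell$.
4. Permute the rows uniformly at random.

Under the null, the resulting entries are independent uniform signs.

Under the alternative, replacing $Q_+$ by $Q_b$ at the planted entries changes the law by at most $ks\,e^{-\ell^2/20}=o(1)$ in total variation. The entries are then conditionally independent, with mean $b$ on a random rectangle $T\times S$ and mean zero elsewhere. Here $|S|=s$, and $T$ is a uniformly random set whose size is $\operatorname{Bin}(kt,1/\ell)$.

A binomial law with success probability $\rho$ is within $\rho$, in total variation, of the Poisson law with the same mean (Barbour and Hall, 1984). At a further cost of $1/\ell+q=o(1)$, we may therefore suppose that each row belongs to $T$ independently with probability $q$.

### G.2 Coupling the design to the response

Let $Y=\sigma\xi_1+Z$ be the decomposition given by (13), so that $Y\sim F$. From the Laplace density,
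$$
\pi(y):=\operatorname{pr}(Z\ne0\mid Y=y)=1-\sigma\exp\{-2^{1/2}|y|(\sigma^{-1}-1)\}\le\delta(1+2^{1/2}|y|).
$$
In particular, $\pi(y)\le q$ for $|y|\le\ell$.

Draw $y_1,\dots,y_n$ independently from $F$. With probability $\min\{1,\pi(y_i)/q\}$, draw $W_i$ from the conditional law of $Z$ given $Y=y_i$ and $Z\ne0$; this law has an explicit piecewise exponential density. Otherwise set $W_i=0$.

Multiply each entry in row $i$ of the matrix by an independent sign with mean $[W_i/\ell]_1$. Call the result $A$, and output $y$ and the sign matrix $X=(A,H)$.

Under the null, $A$ is independent of $y$. The output therefore follows (1) with $\beta^*=0$ and error variance one.

Under the alternative, put $Z_i=W_i1\{i\in T\}$. The pairs $(y_i,Z_i)$ are independent of each other and of $S$. When $|y_i|\le\ell$, the conditional law of $Z_i$ given $y_i$ is exactly that of $Z$ given $Y=y_i$. The joint law of the pairs is thus within $n\operatorname{pr}(|Y|>\ell)=n^{1-\sqrt2}$ of that of independent copies of $(Y,Z)$.

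Conditionally on $(y,W,T,S)$, the entries of $A$ are independent signs with means
$$
b\,[Z_i/\ell]_1\,1\{j\in S\}. \tag{14}
$$
This conditional law depends only on $S$ and the vector $Z=(Z_1,\dots,Z_n)$. Up to $o(1)$ in total variation, we therefore have
$$
y=Z+\sigma\xi,\qquad\text{with }\xi\sim F^n\text{ independent of }(A,Z,S).
$$

### G.3 Bounding the coefficient vector

With probability $1-o(1)$, we have $\|Z\|_\infty\le\ell$. On this event, let $\theta_1=\ell(bs)^{-1}1_S$, so that $\|\theta_1\|_1=\ell/b$. By (14),
$$
\operatorname E(A\theta_1\mid Z,S)=Z,\qquad\operatorname E\left(\|Z-A\theta_1\|_2^2\mid Z,S\right)\le\frac ns\left(\frac\ell b\right)^2.
$$
Since $n/s\to0$, with probability $1-o(1)$ we can write $Z-A\theta_1=H\theta_2$ with $\|\theta_2\|_1\le\ell/b$. The vector $\beta^*=(\theta_1,\theta_2)$ is a function of $(A,Z,S)$ and satisfies
$$
X\beta^*=Z,\qquad\|\beta^*\|_1\le2\ell^2t^{1/2}\le R/2\le R\sigma.
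$$
Under the alternative, the output is thus within $o(1)$ in total variation of a mixture of models in $\Theta$ with error variance $1-\delta$.

Suppose that a polynomial-time estimator satisfies (3) with $\Delta=r\ell^{-6}=o(\delta)$. Declare a planted clique when $\hat\sigma^2<1-\delta/2$. The error probabilities of this test sum to at most $1/2+o(1)$, which contradicts the conjecture. ∎

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Camb. Phil. Soc.* 95.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

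Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49.

Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. verw. Gebiete* 47.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

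Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.* 132.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

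van de Geer, S., Sardy, S. and van Cutsem, M. (2025). A pivotal transform for the high-dimensional location-scale model. arXiv:2512.18705.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wu, C., Grama, A. and Szpankowski, W. (2023). Robust online classification: from estimation to denoising. arXiv:2309.01698.

Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. *Biometrika* 106. arXiv:1712.02412.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
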